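\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\KL}[2]{D_{\mathsf{KL}}(#1\,\|\,#2)}
\newcommand{\dTV}{d_{\mathsf{TV}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\polylog}{polylog}

\title{Parallel Sampling from the Ising $p$-Spin Model\\ with Product Proposals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

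\begin{abstract}
Anari, Das and Haqi (2026) showed that the Ising mixed $p$-spin model at high
temperature can be sampled to total variation error $\varepsilon$ in
$n^{1/3}\polylog(n/\varepsilon)$ parallel time and
$\poly(n,\log(1/\varepsilon))$ work. We give a short proof of this theorem.

Their algorithm resamples blocks of about $n^{2/3}$ spins by rejection from an
Ising model, which must itself be sampled and centered using an inner Markov
chain. We instead condition each update on one Gaussian observation of the
block. This cancels the quadratic interactions, so a product proposal suffices.
The observation can be simulated while a constant fraction of the block stays
hidden. By data processing, it therefore costs only a constant factor in the
mixing bound.
\end{abstract}

\section{Introduction}

The usual way to sample a Gibbs measure on $\{\pm1\}^n$ is to update one spin at
a time. Even when this mixes optimally, it takes at least $n$ steps. A parallel
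sampler can try to update many spins at once, but it must then account for the
interactions among them.

We consider this problem for the Ising mixed $p$-spin model, in which all spins
interact. Fix an integer $P\ge2$, coefficients $\beta_2,\dots,\beta_P\ge0$ and an
arbitrary field $h\in\R^n$. Write $x^J=\prod_{i\in J}x_i$, let the
\emph{disorder} $(G_J)$ consist of independent standard Gaussians, and set
\begin{equation}\label{eq:model}
\mu(x)\propto e^{H(x)},\qquad
H(x)=\ip hx+\sum_{\substack{J\subseteq[n]\\2\le|J|\le P}}a_JG_Jx^J,\qquad
a_J=\frac{\beta_p\sqrt{p!}}{n^{(p-1)/2}}\ \text{ for }|J|=p .
\end{equation}
The model is \emph{at high temperature} if $\sum_p\beta_p\sqrt{p^3\ln p}\le c_0$,
where $c_0>0$ is the absolute constant of Theorem~\ref{thm:ate} below. The
disorder is drawn once and given to the algorithm, whose cost is its parallel
time and total work on a PRAM.

At high temperature, Glauber dynamics mixes in $O(n\log(n/\varepsilon))$ steps
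from a suitable product measure \cite{AJKPV}. Lee \cite{Lee} obtained parallel
time $\sqrt n\polylog(n/\varepsilon)$ by resampling blocks of about $\sqrt n$
spins with a product proposal. Anari, Das and Haqi \cite{ADH} reached blocks of
about $n^{2/3}$ spins by using an Ising proposal instead. Much of their proof is
spent on sampling that proposal, centering it, and proving concentration under
it. This suggests a question.
\begin{center}
\emph{Can the exponent $1/3$ be reached with product proposals alone?}
\end{center}

\subsection{Our Contributions}

We show that it can, and obtain a short proof of the main theorem of \cite{ADH}.

\begin{theorem}[High Accuracy; see Theorem~\ref{thm:high}]\label{thm:intro-high}
At high temperature, for every $\varepsilon\in(0,1)$, there is an algorithm with
parallel time $n^{1/3}\polylog(n/\varepsilon)$ and work
$\poly(n,\log(1/\varepsilon))$ whose output law $\hat\mu$ satisfies
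$\dTV(\hat\mu,\mu)\le\varepsilon$, with probability $1-e^{-\Omega(n)}$ over the
disorder.
\end{theorem}

The only fact about spin systems that we import is approximate tensorization of
entropy for $\mu$ \cite{AJKPV}. This is the sequential mixing result on which
\cite{Lee} and \cite{ADH} also rest, and it is our only use of the temperature
assumption. The following parts of the proof in \cite{ADH} are no longer needed:
\begin{itemize}
\item the inner Markov chain for Ising models and its mixing theorem
\cite{CE,CLYZ};
\item the Monte Carlo centering procedure and its error analysis;
\item functional inequalities for Ising models, and two-level concentration for
dependent spins \cite{SS}.
\end{itemize}
Their place is taken by one application of data processing, a deterministic
iteration, and a classical moment inequality for independent variables. We also
prove directly the block mixing and rejection sampling lemmas that \cite{ADH}
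imports.

Omitting the rejection step gives a second guarantee, in the normalized
Wasserstein distance $W_{2,n}$.

\begin{theorem}[Low Accuracy; see Theorem~\ref{thm:low}]\label{thm:intro-low}
At high temperature, for every $\varepsilon>\varepsilon_n:=1/\ln n$, there is an
algorithm with parallel time $\polylog(n)$ and work $\poly(n)$ whose output law
satisfies $W_{2,n}(\hat\mu,\mu)\le\varepsilon$, with probability
$1-e^{-\Omega(n)}$ over the disorder.
\end{theorem}

The second theorem of \cite{ADH} asserts such a guarantee for $h=0$, above an
unspecified threshold $\varepsilon_n\to0$. Theorem~\ref{thm:intro-low} gives that
assertion, but it uses the freedom to choose the threshold: our parallel time is
polynomial in $1/\varepsilon$, whereas theirs is polylogarithmic. We do not
compare the two thresholds, and we do not reprove their extension to the
Sherrington--Kirkpatrick (SK) model, the case $P=2$, with $\beta_2\le0.375$.

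\subsection{Related Work}

\paragraph{Sampling from spin glasses.}
A spectral gap for the high-temperature $p$-spin model was proved in \cite{ABXY}
and strengthened to approximate tensorization in \cite{AJKPV}. For the SK model,
Wang \cite{Wang} proved optimal mixing of Glauber dynamics for $\beta_2<1/2$.
Algorithmic stochastic localization \cite{EMS} gives Wasserstein guarantees, and
is the basis of the low-accuracy sampler in \cite{ADH}.

\paragraph{Parallel sampling.}
Our framework is Lee's \cite{Lee}: random block updates, implemented by
approximate rejection from a product measure that is centered by a fixed-point
iteration. Lemmas~\ref{lem:erasure} and~\ref{lem:rejection} are variants of his
results. From \cite{ADH} we take the insight that the terms of degree at least
three on a block of size $n^{2/3}$ have bounded Hessian in Frobenius norm.
Lemma~\ref{lem:disorder}(c) is their estimate, with a shorter proof that covers
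every block size.

\paragraph{Gaussian auxiliary variables.}
Cancelling a quadratic form with a Gaussian variable is the
Hubbard--Stratonovich transformation \cite{Hub}. It underlies the log-Sobolev
inequality of \cite{BB} and the restricted Gaussian dynamics of \cite{CE,CLYZ}.
Rhodes and Gutmann \cite{RG} use it to build Metropolis proposals for
non-quadratic discrete targets. Comparing a noisy channel with an erasure channel
is a standard tool of information theory; see Polyanskiy and Wu \cite{PW}. Our
contribution is to make the Gaussian variable part of the outer chain and to
analyze that chain by such a comparison.

\subsection{Overview of the Proof}

Given a block $S\subseteq[n]$ of size $s$, write $x=(y,\tau)$ with $y=x_S$ and
$\tau=x_{\bar S}$. Grouping the monomials of $H$ by their degree in $y$ gives
\begin{equation}\label{eq:decomp}
H(y,\tau)=H(0,\tau)+\ip{b_{S,\tau}}y+\tfrac12\ip y{A_{S,\tau}y}+R_{S,\tau}(y).
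\end{equation}
Here $A_{S,\tau}$ is symmetric with zero diagonal, and for $i\ne j$ in $S$,
\[
(A_{S,\tau})_{ij}=\sum_{J:\,J\cap S=\{i,j\}}a_JG_J\tau^{J\setminus S},
\qquad
R_{S,\tau}(y)=\sum_{J:\,|J\cap S|\ge3}a_JG_Jx^J .
\]
With high probability $\|A_{S,\tau}\|_{\op}\le\Lambda$ for all $S$ and $\tau$,
where $\Lambda$ is the constant defined in \eqref{eq:constants}.

\begin{algorithm}[ht]
\caption{Block Dynamics with a Gaussian Observation}\label{alg:main}
\begin{algorithmic}[1]
\Require block size $s$, number of steps $T$, subroutine \textsc{Resample}
\State Draw $X^{(0)}$ from the product measure proportional to $e^{\ip hx}$
\For{$t=0,\dots,T-1$}
  \State Draw $S\in\binom{[n]}s$ uniformly, and set $\tau\gets X^{(t)}_{\bar S}$
  \State Compute the Cholesky factorization $M^\top M=A_{S,\tau}+2\Lambda I$
  \State Draw $z\sim\cN(MX^{(t)}_S,I)$
  \State Define $F(y)=\ip{b_{S,\tau}+M^\top z}y+R_{S,\tau}(y)$
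  \State $X^{(t+1)}\gets(\textsc{Resample}(F),\tau)$
\EndFor
\State \Return $X^{(T)}$
\end{algorithmic}
\end{algorithm}

Ordinary block dynamics resamples $y$ given $(S,\tau)$. Algorithm~\ref{alg:main}
resamples it given the larger \emph{observation} $\omega=(S,\tau,z)$. If
$x\sim\mu$, the conditional law of $y$ given $\omega$ is
\begin{equation}\label{eq:posterior}
\mu_\omega(y)\ \propto\ \exp\bigl(H(y,\tau)-\tfrac12\|z-My\|^2\bigr)
\ \propto\ e^{F(y)},
\end{equation}
because $\|My\|^2=\ip y{A_{S,\tau}y}+2\Lambda s$ on $\{\pm1\}^S$. The quadratic
term of \eqref{eq:decomp} has disappeared. For $s$ slightly below $n^{2/3}$, the
function $F$ is so close to affine that $\mu_\omega$ can be sampled by rejection
from a product measure.

It remains to show that revealing $z$ does not slow the chain much. Since $M$ has
bounded norm, $z$ can be generated from independent Gaussian measurements of the
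individual spins, each with constant signal-to-noise ratio. The two possible laws
of such a measurement overlap in some constant mass $\theta>0$. With probability
$\theta$, therefore, the measurement can be drawn without reading the spin. Thus
$\omega$ reveals no more than $x$ does after about $\theta s$ random coordinates
are erased, and such an erasure contracts relative entropy by a factor
$e^{-\Omega(s/n)}$.

\section{Preliminaries}

\subsection{Notation}

Implicit constants may depend on $P$ and $(\beta_p)$, but not on $n$, $h$ or
$\varepsilon$. We fix
\begin{equation}\label{eq:constants}
\gamma=\Bigl(1+\sum_{p=2}^Pp^3\beta_p^2\Bigr)^{1/2},\qquad \Lambda=6P\gamma .
\end{equation}
As is implicit in \cite{ADH}, a processor can perform real arithmetic, evaluate
elementary functions, and draw a uniform or Gaussian variable at unit cost.

We identify a function on $\{\pm1\}^s$ with its multilinear extension. Thus
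$\partial_if(y)$ is half the difference between the values of $f$ at $y_i=1$ and
at $y_i=-1$. If $\pi$ is a product measure with mean $m$, then
\begin{equation}\label{eq:multilinear}
\E_\pi f=f(m).
\end{equation}
We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_{\mathrm F}$ for the
Frobenius norm, and $\nu_U$ for the marginal of $\nu$ on $U\subseteq[n]$. The
quantity $W_{2,n}(\nu,\mu)^2$ is the minimum of $n^{-1}\E\|X-X'\|^2$ over
couplings of $X\sim\nu$ and $X'\sim\mu$.

\subsection{Functional Inequalities}

\begin{definition}[Approximate Tensorization of Entropy]
For $K\ge1$, a measure $\mu$ on $\{\pm1\}^n$ satisfies $K$-ATE if every
probability measure $\nu$ on $\{\pm1\}^n$ satisfies
\begin{equation}\label{eq:ate}
\frac1n\sum_{i=1}^n\KL{\nu_{[n]\setminus i}}{\mu_{[n]\setminus i}}
\le\Bigl(1-\frac1{Kn}\Bigr)\KL\nu\mu .
\end{equation}
Equivalently, $\Ent_\mu f\le K\sum_i\E_\mu\Ent_{\mu(\cdot\mid x_{-i})}f$ for all
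$f\ge0$, where $\Ent f=\E[f\ln f]-\E f\ln\E f$.
\end{definition}

\begin{theorem}[{\cite[Theorem 6]{AJKPV}}]\label{thm:ate}
There is an absolute constant $c_0>0$ with the following property. If
$\sum_p\beta_p\sqrt{p^3\ln p}\le c_0$, then with probability $1-e^{-\Omega(n)}$
the measure \eqref{eq:model} satisfies $K$-ATE, where $K$ depends only on
$\sum_p\beta_p\sqrt{2^pp^3\ln p}$.
\end{theorem}

We also use the Efron--Stein inequality and its extension to higher moments.

\begin{theorem}[{\cite[Proposition 1 and Theorem 2]{BBLM}}]\label{thm:moments}
Under any product measure on $\{\pm1\}^s$, every real function $f$ satisfies
\[
\Var f\le\E\|\nabla f\|^2,\qquad
\|f-\E f\|_{L^q}\le5\sqrt q\,\bigl\|\,\|\nabla f\|\,\bigr\|_{L^q}\quad(q\ge2).
\]
\end{theorem}

In the notation of \cite{BBLM}, the cited bound is
$\|(f-\E f)_\pm\|_{L^q}\le\sqrt{2\kappa q}\,\|\sqrt{V^\pm}\|_{L^q}$ with
$\kappa<1.271$. On the cube $V^\pm\le4\|\nabla f\|^2$, and combining the two
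signs gives the constant $2^{1/q}\cdot2\sqrt{2\kappa}<5$.

\section{The High Accuracy Parallel Sampler}

This section proves the following form of Theorem~\ref{thm:intro-high}. We write
$\nu^{(t)}$ for the law of $X^{(t)}$.

\begin{theorem}[Analysis of Algorithm~\ref{alg:main}]\label{thm:high}
Assume high temperature and let $\varepsilon\in(0,1)$. Run
Algorithm~\ref{alg:main} with Algorithm~\ref{alg:rejection} as
\textsc{Resample} and with the parameters \eqref{eq:parameters}. With probability
$1-e^{-\Omega(n)}$ over the disorder, $\dTV(\nu^{(T)},\mu)\le\varepsilon$. The
parallel time is $n^{1/3}\polylog(n/\varepsilon)$ and the work is
$\poly(n,\log(1/\varepsilon))$.
\end{theorem}

\subsection{Bounds on the Conditional Hamiltonian}

\begin{lemma}[Uniform Bounds]\label{lem:disorder}
With probability at least $1-e^{-n}$, the following hold for every
$1\le s\le n$, every $S\in\binom{[n]}s$ and every $x=(y,\tau)\in\{\pm1\}^n$:
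\begin{enumerate}
\item[(a)] $|H(x)-\ip hx|\le\Lambda n$ and
$|R_{S,\tau}(y)|\le\Lambda s^{3/2}/\sqrt n$;
\item[(b)] $\|A_{S,\tau}\|_{\op}\le\Lambda$;
\item[(c)] $\|\nabla^2R_{S,\tau}(y)\|_{\mathrm F}
\le\Lambda\bigl(s^{3/2}/n+\sqrt{s/n}\bigr)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For every set $J_0\subseteq[n]$ of size $k\le3$,
\begin{equation}\label{eq:count}
\sum_{J\supseteq J_0}a_J^2
=\sum_{p}\frac{\beta_p^2\,p!}{n^{p-1}}\binom{n-k}{p-k}\le\gamma^2n^{1-k}.
\end{equation}
By Gaussian concentration, a $\sigma$-Lipschitz function of the disorder is
within $4\sigma\sqrt n$ of its mean, except with probability $2e^{-8n}$. For a
linear function we may take $\sigma$ to be its standard deviation. We apply this
to at most $9^n+3$ functions for each of at most $4^n$ pairs $(S,x)$. The total
failure probability is at most $2\cdot4^n(9^n+3)e^{-8n}\le e^{-n}$.

(a) By \eqref{eq:count} with $k=0$ and $k=3$, the two quantities are centered
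Gaussians with variances at most $\gamma^2n$ and $\gamma^2s^3/n^2$.

(b) The entries of $A_{S,\tau}$ above the diagonal are independent and centered,
with variance at most $\gamma^2/n$. So $\Var\ip v{A_{S,\tau}v}\le2\gamma^2/n$ for
each unit vector $v$. Let $v$ range over a $1/4$-net of the unit sphere with at
most $9^s$ points. Then
$\|A_{S,\tau}\|_{\op}\le2\max_v|\ip v{A_{S,\tau}v}|\le8\sqrt2\gamma\le\Lambda$.

(c) Write $V=\nabla^2R_{S,\tau}(y)$ and $V_{ij}=\sum_Jc_{ij,J}G_J$. The diagonal
of $V$ is zero. For $i\ne j$, a set $J$ contributing to $V_{ij}$ has
$|c_{ij,J}|=a_J$ and contains $i$, $j$ and a third element of $S$. Hence
$\sum_Jc_{ij,J}^2\le\sigma^2:=\gamma^2s/n^2$ by \eqref{eq:count}, and so
$\E\|V\|_{\mathrm F}\le s\sigma$. Each $J$ contributes to at most $P^2$ entries,
so Cauchy--Schwarz gives, for every value of the disorder,
\[
\|V\|_{\mathrm F}^2\le\sum_{i,j}\sigma^2\sum_{J:\,c_{ij,J}\ne0}G_J^2
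\le P^2\sigma^2\sum_JG_J^2 .
\]
As $V$ is linear in the disorder, $\|V\|_{\mathrm F}$ is $P\sigma$-Lipschitz. We
obtain $\|V\|_{\mathrm F}\le(s+4P\sqrt n)\sigma$, which implies (c).
\end{proof}

Let $\cE$ be the event that these bounds hold and that $\mu$ satisfies $K$-ATE.
By Theorem~\ref{thm:ate} it has probability $1-e^{-\Omega(n)}$. From now on we
fix a disorder in $\cE$. (Outside $\cE$, if a matrix to be factorized is not
positive definite, the algorithm stops with an arbitrary output.)

\subsection{Analysis of the Markov Chain}

\begin{lemma}[Contraction under Erasure; cf.\ \cite{Lee}]\label{lem:erasure}
If $E$ is a uniformly random $k$-subset of $[n]$, then for every $\nu$,
\[
\E\,\KL{\nu_{\bar E}}{\mu_{\bar E}}\le\Bigl(1-\frac1{Kn}\Bigr)^k\KL\nu\mu .
\]
\end{lemma}

\begin{proof}
Put $D(U)=\KL{\nu_U}{\mu_U}$. Fix a nonempty $U$ and let
$\nu'(x)=\nu_U(x_U)\,\mu(x\mid x_U)$. Then $\KL{\nu'}\mu=D(U)$, and data
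processing gives
$\KL{\nu'_{[n]\setminus i}}{\mu_{[n]\setminus i}}\ge D(U\setminus i)$. Applying
\eqref{eq:ate} to $\nu'$ yields
\[
\frac1n\sum_{i=1}^nD(U\setminus i)\le\Bigl(1-\frac1{Kn}\Bigr)D(U).
\]
Every term of the sum is at most $D(U)$, with equality for $i\notin U$. So the
average over $i\in U$ obeys the same bound. Now start from $U=[n]$ and delete a
uniformly random element $k$ times.
\end{proof}

Let $Q$ be the Markov kernel that takes a state $x$ to its observation
$\omega=(S,\tau,z)$ in Algorithm~\ref{alg:main}. The next lemma is the main step
of the proof.

\begin{lemma}[Contraction under the Gaussian Observation]\label{lem:channel}
There is a constant $\alpha\in(0,1)$, depending only on $K$ and $\Lambda$, such
that $\KL{\nu Q}{\mu Q}\le e^{-\alpha s/n}\KL\nu\mu$ for every $\nu$.
\end{lemma}

\begin{proof}
Put $r=\sqrt{3\Lambda}$ and $N=M/r$. The matrix $N$ depends only on $(S,\tau)$,
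and $\|N\|_{\op}\le1$ by Lemma~\ref{lem:disorder}(b). We can therefore generate
$z\sim\cN(Mx_S,I)$ in two stages:
\[
w\sim\cN(rx_S,I),\qquad z\sim\cN(Nw,\,I-NN^\top).
\]
Let $\theta\in(0,1)$ be the integral of the minimum of the densities of
$\cN(r,1)$ and $\cN(-r,1)$. Splitting off this common part gives probability
measures $\rho_0,\rho_{+1},\rho_{-1}$ with
\[
\cN(\pm r,1)=\theta\rho_0+(1-\theta)\rho_{\pm1}.
\]
To generate $w$, place each $i\in S$ in a set $E$ independently with probability
$\theta$. Then draw $w_i\sim\rho_0$ for $i\in E$ and $w_i\sim\rho_{x_i}$ for
$i\in S\setminus E$, independently.

This procedure produces $\omega$ from $(S,E,x_{\bar E})$ and fresh randomness.
The pair $(S,E)$ is independent of $x$. The size of $E$ is
$\mathrm{Binomial}(s,\theta)$, and given its size, $E$ is uniform among subsets
of $[n]$. By data processing and Lemma~\ref{lem:erasure},
\[
\KL{\nu Q}{\mu Q}\le\E\,\KL{\nu_{\bar E}}{\mu_{\bar E}}
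\le\E\Bigl[\Bigl(1-\frac1{Kn}\Bigr)^{|E|}\Bigr]\KL\nu\mu
=\Bigl(1-\frac\theta{Kn}\Bigr)^s\KL\nu\mu .
\]
Take $\alpha=\theta/K$.
\end{proof}

\begin{lemma}[Convergence with Inexact Updates]\label{lem:convergence}
Suppose that for every observation $\omega$, the output law $\hat\mu_\omega$ of
\textsc{Resample} satisfies $\KL{\hat\mu_\omega}{\mu_\omega}\le\delta$. Then
\[
\KL{\nu^{(T)}}\mu\le2\Lambda n\,e^{-\alpha sT/n}+\frac{2n\delta}{\alpha s}.
\]
\end{lemma}

\begin{proof}
Consider two laws for the pair $(\omega,y)$. In the first,
$\omega\sim\nu^{(t)}Q$ and $y\sim\hat\mu_\omega$. In the second,
$\omega\sim\mu Q$ and $y\sim\mu_\omega$. The configuration $(y,\tau)$ has law
$\nu^{(t+1)}$ under the first and $\mu$ under the second. Data processing, the
chain rule and Lemma~\ref{lem:channel} give
\[
\KL{\nu^{(t+1)}}\mu\le\KL{\nu^{(t)}Q}{\mu Q}+\delta
\le e^{-\alpha s/n}\KL{\nu^{(t)}}\mu+\delta .
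\]
Lemma~\ref{lem:disorder}(a) implies $\nu^{(0)}\le e^{2\Lambda n}\mu$ pointwise,
so $\KL{\nu^{(0)}}\mu\le2\Lambda n$. Iterate, using
$1-e^{-\alpha s/n}\ge\alpha s/(2n)$.
\end{proof}

\subsection{Analysis of Rejection Sampling}

We now sample from \eqref{eq:posterior}. By \eqref{eq:multilinear}, expectations
under a product proposal can be computed exactly, so centering the proposal
requires no sampling.

\begin{algorithm}[ht]
\caption{Rejection Sampling with a Product Proposal}\label{alg:rejection}
\begin{algorithmic}[1]
\Require a multilinear polynomial $F$ in $s$ variables, a parameter $\lambda\ge3$
\State $m_0\gets0$ and $\ell\gets\lceil\log_2s\rceil$
\For{$k=0,\dots,\ell$}
  \State $m_{k+1}\gets\tanh(\nabla F(m_k))$, coordinatewise
\EndFor
\State Set $u\gets\nabla F(m_\ell)$ and $m\gets m_{\ell+1}$, and define
$\psi(y)=F(y)-F(m)-\ip u{y-m}$
\State In parallel, draw independent $Y_0,Y_1,\dots,Y_{\lceil4\lambda\rceil}$ from
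$\pi(y)\propto e^{\ip uy}$ on $\{\pm1\}^s$
\State In parallel, accept each $Y_j$ with $j\ge1$ independently with probability
$\min\{1,e^{\psi(Y_j)-1}\}$
\State \Return the accepted sample of least index, or $Y_0$ if there is none
\end{algorithmic}
\end{algorithm}

\begin{lemma}[Accuracy of Algorithm~\ref{alg:rejection}; cf.\ \cite{Lee}]
\label{lem:rejection}
Suppose that $\|\nabla^2F(y)\|_{\mathrm F}\le\eta:=1/(200\lambda)$ for all
$y\in\{\pm1\}^s$, and let $\mu_F\propto e^F$. The output law $\hat\mu_F$ of
Algorithm~\ref{alg:rejection} satisfies $\KL{\hat\mu_F}{\mu_F}\le8e^{-\lambda}$.
\end{lemma}

\begin{proof}
All expectations are under $\pi$, which has mean $\tanh u=m$.

\emph{Centering.} By \eqref{eq:multilinear} and convexity of the norm, the Hessian
bound extends to $[-1,1]^s$. Hence $\nabla F$ and $\tanh(\nabla F)$ are
$\eta$-Lipschitz there, and $\|m-m_\ell\|\le\eta^\ell\sqrt s\le1$. Using
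\eqref{eq:multilinear} again,
\[
\E\psi=0,\qquad\|\E\nabla\psi\|=\|\nabla F(m)-\nabla F(m_\ell)\|\le\eta .
\]

\emph{Concentration.} We apply the moment inequality twice, in the manner of
\cite{AW}. Let $f(y)=\|\nabla\psi(y)\|$ for $y\in\{\pm1\}^s$. The variance bound
of Theorem~\ref{thm:moments}, applied to each $\partial_i\psi$, gives
\[
\E f^2\le\|\E\nabla\psi\|^2+\E\|\nabla^2F\|_{\mathrm F}^2\le2\eta^2 .
\]
The triangle inequality gives $|\partial_jf|\le\|\partial_j\nabla\psi\|$ on the
cube, so $\|\nabla f\|\le\eta$. For $q\ge2$, Theorem~\ref{thm:moments} now yields
\[
\|f\|_{L^q}\le\sqrt2\,\eta+5\sqrt q\,\eta\le6\sqrt q\,\eta,
\qquad
\|\psi\|_{L^q}\le5\sqrt q\,\|f\|_{L^q}\le30q\eta .
\]
Since $\E\psi=0$, $q!\ge(q/e)^q$ and $30e\lambda\eta\le1/2$, we conclude that
\begin{equation}\label{eq:mgf}
\E e^{\lambda\psi}\le1+\sum_{q\ge2}(30e\lambda\eta)^q\le\tfrac32 .
\end{equation}

\emph{Rejection.} Let $Z=\E e^\psi$ and $Z'=\E e^{\min\{\psi,1\}}$, so that
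$\mu_F=\pi e^\psi/Z$. Jensen's inequality and \eqref{eq:mgf} give
$1\le Z\le3/2$. Moreover,
\[
Z-Z'\le\E\bigl[e^\psi\mathbf 1_{\psi>1}\bigr]\le e^{1-\lambda}\,\E e^{\lambda\psi}
\le5e^{-\lambda}\le\tfrac14 ,
\]
so $Z'\ge3/4$. Each trial is accepted with probability $Z'/e\ge1/4$, and all
trials fail with probability at most $e^{-\lambda}$. An accepted sample has law
$\pi'=\pi e^{\min\{\psi,1\}}/Z'\le(Z/Z')\mu_F$. Therefore
\[
\KL{\pi'}{\mu_F}\le\ln\frac Z{Z'}\le\frac{Z-Z'}{Z'}\le7e^{-\lambda},
\qquad
\KL\pi{\mu_F}=\ln Z\le1 .
\]
The output law is a mixture of $\pi'$ and $\pi$ with weight at most
$e^{-\lambda}$ on $\pi$. Convexity of relative entropy finishes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:high}}

\begin{proof}
Choose
\begin{equation}\label{eq:parameters}
\begin{gathered}
\lambda=\ln\frac{32n}{\alpha\varepsilon^2},\qquad\zeta=400\Lambda\lambda,\\
s=\max\Bigl\{1,\bigl\lfloor\min\{(n/\zeta)^{2/3},\,n/\zeta^2\}\bigr\rfloor\Bigr\},
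\qquad
T=\Bigl\lceil\frac n{\alpha s}\ln\frac{2\Lambda n}{\varepsilon^2}\Bigr\rceil .
\end{gathered}
\end{equation}

\emph{Accuracy.} For every observation, $\nabla^2F=\nabla^2R_{S,\tau}$. If $s=1$,
this matrix is zero. Otherwise Lemma~\ref{lem:disorder}(c) bounds its Frobenius
norm by $2\Lambda/\zeta=1/(200\lambda)$. By \eqref{eq:posterior} and
Lemma~\ref{lem:rejection}, we may take $\delta=8e^{-\lambda}$ in
Lemma~\ref{lem:convergence}. This gives $\KL{\nu^{(T)}}\mu\le2\varepsilon^2$, and
Pinsker's inequality gives $\dTV(\nu^{(T)},\mu)\le\varepsilon$.

\emph{Cost.} We have $n/s\le2\max\{n^{1/3}\zeta^{2/3},\zeta^2\}$, so
\[
T=O\bigl(n^{1/3}\log^{5/3}(n/\varepsilon)+\log^3(n/\varepsilon)\bigr).
\]
In each step, $S$ is obtained by ranking $n$ independent uniform variables. Each
entry of $b_{S,\tau}$ and $A_{S,\tau}$, and each value of $F$ or $\partial_iF$,
is a sum of $O(n^P)$ monomials. All of these take $O(\log n)$ parallel time and
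$\poly(n)$ work.

Let $B=A_{S,\tau}+2\Lambda I$ have leading principal minors $\Delta_j$, with
$\Delta_0=1$. Its upper triangular Cholesky factor has entries
\[
M_{ji}=\frac{\det B[\{1,\dots,j\},\{1,\dots,j-1,i\}]}{\sqrt{\Delta_{j-1}\Delta_j}}
\qquad(j\le i).
\]
These determinants can all be computed in $O(\log^2n)$ parallel time and
$\poly(n)$ work \cite{Csanky}. Finally, Algorithm~\ref{alg:rejection} makes
$O(\log n)$ successive gradient evaluations and $O(\lambda)$ simultaneous trials.
One step thus takes $O(\log^2n+\log\lambda)$ parallel time and
$\lambda\poly(n)$ work. Multiplying by $T$ proves the theorem.
\end{proof}

\section{The Low Accuracy Parallel Sampler}

For a Wasserstein guarantee we can ignore $R_{S,\tau}$ and use much larger
blocks. Theorem~\ref{thm:intro-low} follows from the next statement with
$\varepsilon=1/\ln n$.

\begin{theorem}[Algorithm~\ref{alg:main} without Rejection]\label{thm:low}
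Let $\varepsilon\in(0,1)$, and let \textsc{Resample} draw from the product measure
proportional to $\exp\ip{b_{S,\tau}+M^\top z}y$. There are parameters $s$ and
$T=O(\varepsilon^{-8}\log(2/\varepsilon))$ such that
$W_{2,n}(\nu^{(T)},\mu)\le\varepsilon$ on the event $\cE$. The parallel time is
$O(T\log^2n)$ and the work is $T\poly(n)$.
\end{theorem}

We pass from relative entropy to $W_{2,n}$ by the standard argument of Herbst and
of Bobkov and G\"otze \cite{BG}.

\begin{lemma}[Transport Inequality]\label{lem:transport}
If $\mu$ satisfies $K$-ATE, then $W_{2,n}(\nu,\mu)^4\le(8K/n)\KL\nu\mu$ for every
$\nu$.
\end{lemma}

\begin{proof}
Let $f$ be $1$-Lipschitz for the Hamming distance, and let $t>0$. Under any
measure, $\phi(t)=\ln\E e^{t(f-\E f)}$ satisfies
\[
\frac{\Ent e^{tf}}{\E e^{tf}}=t\phi'(t)-\phi(t)=\int_0^tv\,\phi''(v)\,dv .
\]
Under a one-spin conditional of $\mu$, the function $f$ ranges over an interval of
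length at most $1$. Then $\phi''$, being a variance of $f$, is at most $1/4$, and
the ratio above is at most $t^2/8$. By ATE, the ratio under $\mu$ is at most
$Knt^2/8$. This says that $(\phi(t)/t)'\le Kn/8$, so $\phi(t)\le Knt^2/8$ under
$\mu$. The Gibbs variational principle gives
\[
\E_\nu f-\E_\mu f\le\inf_{t>0}\Bigl(\frac{\KL\nu\mu}t+\frac{Knt}8\Bigr)
=\sqrt{Kn\KL\nu\mu/2}.
\]
By Kantorovich duality, some coupling of $\nu$ and $\mu$ has expected Hamming
distance at most the right side. Squared Euclidean distance on the cube is four
times Hamming distance, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:low}]
Take
\[
s=\max\Bigl\{1,\Bigl\lfloor\Bigl(\frac{\alpha\varepsilon^4}{64\Lambda K}\Bigr)^2n
\Bigr\rfloor\Bigr\},\qquad
T=\Bigl\lceil\frac n{\alpha s}\ln\frac{32\Lambda K}{\varepsilon^4}\Bigr\rceil .
\]
By \eqref{eq:posterior}, the log-density of the product measure with respect to
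$\mu_\omega$ is at most $2\max_y|R_{S,\tau}(y)|$. So Lemma~\ref{lem:convergence}
applies with $\delta=0$ if $s=1$, and otherwise with
$\delta=2\Lambda s^{3/2}/\sqrt n$ by Lemma~\ref{lem:disorder}(a). Each of the two
terms in its conclusion is at most $\varepsilon^4n/(16K)$.
Lemma~\ref{lem:transport} then gives $W_{2,n}(\nu^{(T)},\mu)\le\varepsilon$. The
cost of a step is bounded as in the proof of Theorem~\ref{thm:high}.
\end{proof}

\end{document}
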